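\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{exam}{\bf Example}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathscr P}
\newcommand{\E}{\mathcal E}
\newcommand{\IT}{\mathrm{IT}}
\newcommand{\iu}{\mathrm i}
\newcommand{\bb}{\mathbf b}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\title{Characteristic curves of the parameterized enhanced shift-splitting
preconditioner for three-by-three block saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

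\begin{document}
\maketitle

\begin{abstract}
The parameterized enhanced shift-splitting (\textit{PESS}) preconditioner and its
relaxed version (\textit{LPESS}) contain a parameter $s>0$. This paper asks which
functions of $s$ can be the iteration count $\IT(s)$ of a fixed three-by-three
block saddle point problem. We consider full right-preconditioned \textit{GMRES}
in exact arithmetic, in a weighted norm that is independent of $s$ and is
Euclidean for \textit{PESS} with the identity shift. For every problem,
right-hand side and tolerance, we prove that
\[
 k\le \IT(s)\le\lceil \tau(k+k^{1/3})\rceil,
 \qquad\text{where } k=\IT(\tau s),\ \tau\ge1 .
\]
For each $\tau>1$, the leading term and the exponent $1/3$ are optimal. We also
prove a converse. On a compact range of parameters, the positive limit shapes of
large iteration counts are exactly the functions $\phi$ for which $\phi(s)$ is
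nonincreasing and $s\phi(s)$ is nondecreasing. Finally, relaxation obeys no such
law: \textit{PESS} can terminate in five steps on a problem where \textit{LPESS}
nearly stagnates for any prescribed number of steps.
\end{abstract}

\section{Introduction}

Constrained least squares, quadratic programming and several mixed
discretizations lead to the three-by-three block saddle point problem
(\textit{SPP})
\begin{equation}\label{spp}
 \A\mathbf u=\mathbf d,\qquad
 \A=\begin{bmatrix}A&B^T&0\\-B&0&-C^T\\0&C&0\end{bmatrix};
\end{equation}
see \cite{HM}. Here $A\in\R^{n\times n}$ is symmetric positive definite
(\textit{SPD}), and $B\in\R^{m\times n}$ and $C\in\R^{p\times m}$ have full row
rank. Thus $\A$ is nonsingular and $\A+\A^T$ is positive semidefinite.

Shift-splitting preconditioners go back to Bai, Yin and Su \cite{BYS}. Cao, Du
and Niu \cite{CDN} carried them over to two-by-two block \textit{SPPs}, and Cao
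\cite{Cao} to \eqref{spp}. Ahmad and Khatun \cite{AK} unified several later
variants in the parameterized enhanced shift-splitting (\textit{PESS})
preconditioner, and they relaxed it to the local \textit{PESS} (\textit{LPESS})
preconditioner:
\begin{equation}\label{prec}
 \PP_{PESS}(s)=\Sigma+s\A,\qquad \PP_{LPESS}(s)=\Sigma_0+s\A .
\end{equation}
Here $s>0$, $\Sigma=\diag(\Lambda_1,\Lambda_2,\Lambda_3)$ is \textit{SPD} and
$\Sigma_0=\diag(0,\Lambda_2,\Lambda_3)$.\footnote{The displayed definition of
\textit{LPESS} in \cite[Section 5]{AK} has leading block $A$. The algorithm and
the analysis given there use $sA$, and we follow them.}
They bound the eigenvalues of the preconditioned matrices. For a Stokes example,
they also plot the \textit{GMRES} iteration count against $s$, call these plots
\emph{characteristic curves}, and observe a downward trend. This suggests the
question studied here:
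\begin{center}
\emph{Which functions of $s$ are characteristic curves?}
\end{center}

Eigenvalue bounds do not answer it. Greenbaum, Pt\'ak and Strako\v{s} \cite{GPS}
showed that every nonincreasing \textit{GMRES} residual curve is compatible with
every set of nonzero eigenvalues. Matalon and Spillane \cite{MS} showed that two
curves can be prescribed at once for left and right preconditioning. One might
therefore expect runs with different values of $s$ to be unrelated.

For the shifted Laplace preconditioner, which has a similar form, the influence
of the shift has been studied through the spectrum \cite{GEV} and the field of
values \cite{GGS}. These methods give an upper bound for each run, so they cannot
compare the actual residuals of two runs. The closest comparison of actual
residuals that we know is due to Frommer and Gl\"assner \cite{FG}. They show that
a positive shift of a positive real \emph{coefficient matrix} does not increase
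the residual of their shifted \textit{GMRES} method. Their systems share one
Krylov subspace, whereas a change of $s$ in \eqref{prec} changes the subspace. To
our knowledge, the question above has not been considered.

The results below concern unrestarted, right-preconditioned \textit{GMRES} in
exact arithmetic, with the residual norm \eqref{W}.
\begin{itemize}
\item Multiplying $s$ by $\tau\ge1$ never increases any residual norm.
Conversely, $k$ steps with parameter $\tau s$ are matched by
$\lceil\tau(k+k^{1/3})\rceil$ steps with parameter $s$ (Theorem \ref{th:comp}).
No spectral information enters. The residual inequalities hold for Euclidean
\textit{GMRES} up to a factor independent of $s$, $\tau$ and $k$.
\item The exact worst case is given by a scalar extremal problem. For fixed
$\tau>1$ it equals $\tau k+\Theta(k^{1/3})$ (Theorem \ref{th:sharp}).
\item To leading order there are no other restrictions. At finitely many fixed
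parameters $s_1<\dots<s_J$, any odd counts $k_1\ge\dots\ge k_J\ge3$ occur exactly,
provided that $s_jk_j$ increases by a sufficiently large multiple of
$k_1^{1/3}(\log k_1)^{2/3}$ at each step (Theorem \ref{th:conv}). This determines
all positive limit shapes on compact intervals (Corollary \ref{cor:shape}).
\item The comparison fails as soon as the three blocks of the shift are rescaled
unequally. In particular, \textit{LPESS} can be arbitrarily slower than
\textit{PESS} (Theorem \ref{th:relax}).
\end{itemize}
The proofs connect the question with Lorentz's incomplete polynomials
\cite{Lo,KL,SV}. From that theory we borrow the use of Jacobi polynomials as
nearly extremal polynomials, and an equilibrium measure \cite{ST}.

Section \ref{s2} sets up the two processes. Sections \ref{s3} and \ref{s4} prove
the comparison and its sharpness, and Section \ref{s5} proves the converse.
Section \ref{s6} compares \textit{LPESS} with \textit{PESS}. Section \ref{s7}
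draws consequences for the choice of $s$, and Section \ref{s8} concludes.

\medskip
\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean vector and matrix
norms, $\kappa(W)=\|W\|\|W^{-1}\|$, and $\iu$ for the imaginary unit. The set of
real polynomials $g$ with $\deg g\le d$ and $g(0)=1$ is $\Pi_d$. The cardinality
of a finite set $Z$ is $|Z|$. \textit{PGMRES} stands for preconditioned
\textit{GMRES}.

\section{The \textit{PESS} and \textit{LPESS} \textit{PGMRES} processes}\label{s2}

As in \cite[Section 5]{AK}, write $\A=\mathfrak L\diag(A,K)\,\mathfrak U$, where
\begin{equation}\label{ldu}
 \mathfrak L=\begin{bmatrix}I&0&0\\-BA^{-1}&I&0\\0&0&I\end{bmatrix},\quad
 \mathfrak U=\begin{bmatrix}I&A^{-1}B^T&0\\0&I&0\\0&0&I\end{bmatrix},\quad
 K=\begin{bmatrix}BA^{-1}B^T&-C^T\\C&0\end{bmatrix}.
\end{equation}
Let $\PP(s)$ be one of the two families in \eqref{prec}. We measure a residual
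$\mathbf r$ by $\|W\mathbf r\|$, where
\begin{equation}\label{W}
 W=\Sigma^{-1/2}\ \text{ for \textit{PESS}},\qquad
 W=\Sigma^{-1/2}\mathfrak L^{-1}\ \text{ for \textit{LPESS}}.
\end{equation}
In the second case $\Lambda_1$ is any \textit{SPD} matrix. For \textit{PESS} with
$\Sigma=\alpha I$, relative residuals are the usual Euclidean ones.

\begin{definition}
Fix an initial residual $\mathbf r_0\ne0$ and a tolerance $\varepsilon\in(0,1)$.
The relative residual of the \textit{PGMRES} process after $k$ steps and its
characteristic curve are
\[
 R_k(s)=\min_{g\in\Pi_k}
 \frac{\|W g(\A\PP(s)^{-1})\mathbf r_0\|}{\|W\mathbf r_0\|},
 \qquad
 \IT(s)=\min\{k:R_k(s)\le\varepsilon\}.
\]
\end{definition}

\begin{lemma}\label{lm:M}
There is a real matrix $M$, independent of $s$, such that $M+M^T$ is positive
semidefinite and $W\PP(s)\A^{-1}W^{-1}=sI+M$. In particular, $\PP(s)$ is
nonsingular. With $\bb=W\mathbf r_0/\|W\mathbf r_0\|$,
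\begin{equation}\label{monic}
 R_k(s)=\min\big\{\|q(M)(sI+M)^{-k}\bb\|:\ q\text{ real and monic of degree }k\big\}.
\end{equation}
\end{lemma}

\begin{proof}
For \textit{PESS}, $M=\Sigma^{1/2}\A^{-1}\Sigma^{1/2}$. For \textit{LPESS}, the
identity $\Sigma_0=\mathfrak L\Sigma_0\mathfrak U$ gives
$M=\diag(0,\Lambda^{1/2}K^{-1}\Lambda^{1/2})$ with
$\Lambda=\diag(\Lambda_2,\Lambda_3)$. The matrices $\A$ and $K$ have positive
semidefinite symmetric parts, and hence so do their inverses. Finally,
$q(\nu)=(s+\nu)^kg(1/(s+\nu))$ runs through the real monic polynomials of degree
$k$ as $g$ runs through $\Pi_k$.
\end{proof}

The next lemma is von Neumann's inequality for the contraction $(I-M)(I+M)^{-1}$.

\begin{lemma}[\cite{vN}]\label{lm:vN}
Let $M$ be real with $M+M^T$ positive semidefinite. If $f$ is a rational function
that is bounded on $\Re\nu\ge0$, then $\|f(M)\|\le\sup_{y\in\R}|f(\iu y)|$.
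\end{lemma}

\section{Convergence comparison for two values of the parameter}\label{s3}

We convert the residual of one run into an admissible residual for another. The
loss in this conversion is measured by the following quantity.

\begin{definition}
For integers $N\ge k\ge1$ and $\tau\ge1$, let
\begin{equation}\label{Gamma}
 \Gamma(N,k,\tau)=\min_{g\in\Pi_{N-k}}\ \sup_{y\in\R}|h_g(\iu y)|,
 \qquad h_g(z)=\frac{g(z)(1+\tau z)^k}{(1+z)^N}.
\end{equation}
\end{definition}

The supremum is a norm of $g$, so the minimum is attained. Since $h_g(0)=1$, we
have $\Gamma\ge1$.

\begin{lemma}\label{lm:mult}
For $s>0$, $\tau\ge1$ and $N\ge k\ge1$,
\[
 R_k(\tau s)\le R_k(s)\qquad\text{and}\qquad
 R_N(s)\le\Gamma(N,k,\tau)\,R_k(\tau s).
\]
\end{lemma}

\begin{proof}
Put $t=\tau s$. The function $f(\nu)=((s+\nu)/(t+\nu))^k$ has modulus at most one
on the imaginary axis, and
\[
 q(M)(tI+M)^{-k}\bb=f(M)\,q(M)(sI+M)^{-k}\bb .
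\]
So \eqref{monic} and Lemma \ref{lm:vN} give the first inequality.

Let $g$ attain \eqref{Gamma}. The polynomial $\tilde g(\nu)=\nu^{N-k}g(s/\nu)$ is
monic of degree $N-k$. The function
$f(\nu)=h_g(s/\nu)=\tilde g(\nu)(t+\nu)^k/(s+\nu)^N$ is bounded by $\Gamma$ on
the imaginary axis, and
\[
 (\tilde gq)(M)(sI+M)^{-N}\bb=f(M)\,q(M)(tI+M)^{-k}\bb .
\]
Since $\tilde gq$ is monic of degree $N$, the second inequality follows.
\end{proof}

Next, we show that the conversion loses nothing once $N$ slightly exceeds
$\tau k$.

\begin{lemma}\label{lm:leg}
If $N\ge k\ge1$, $\tau\ge1$ and $N(N+1)\ge\tau^2(k+k^{1/3})^2$, then
$\Gamma(N,k,\tau)=1$.
\end{lemma}

\begin{proof}
Let $P_N^{(k)}$ be the $k$th derivative of the Legendre polynomial of degree $N$,
and put $Y(u)=\sech^k(u)\,P_N^{(k)}(\tanh u)$. In the variable $u$, the
associated Legendre equation reads
\[
 Y''+QY=0,\qquad Q(u)=N(N+1)\sech^2u-k^2 .
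\]
The function $Y$ is even or odd, and positive for large $u$. As $u\to\infty$, we
have $Y\to0$ and $Y'/Y\to-k$. Hence $Y'$ has a largest zero $u_*\ge0$, and $Y>0$
on $[u_*,\infty)$.

The equation gives $\int_{u_*}^\infty QY\,du=0$. Since $Q$ is strictly decreasing
on $[0,\infty)$, it follows that $Q>0$ on $[0,u_*]$. On this interval, Sonin's
function $Y^2+Y'^2/Q$ (see \cite[Section 7.31]{Sz}) has derivative
$-Q'Y'^2/Q^2\ge0$. Therefore
\begin{equation}\label{sonin}
 |Y(u)|\le Y(u_*)\qquad(0\le u\le u_*).
\end{equation}

We claim that $\tau_*:=\cosh u_*\ge\tau$. On $[u_*,\infty)$, the function
$v=Y'/Y$ is bounded, $v(u_*)=0$ and $v'=-Q-v^2$. For
$\varphi(u)=e^{-\beta(u-u_*)}$ with $\beta>0$, we have
\[
 \varphi'^2-Q\varphi^2=(\varphi'-v\varphi)^2+(v\varphi^2)' .
\]
So the left side has a nonnegative integral over $[u_*,\infty)$. Since
$\sech u\ge e^{-(u-u_*)}/\tau_*$ there, we obtain
\[
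 \frac{\beta^2+k^2}{2\beta}\ge\frac{N(N+1)}{2(\beta+1)\tau_*^2}.
\]
For $\beta=k^{2/3}$, we have $(\beta^2+k^2)(1+1/\beta)=(k+k^{1/3})^2$. The claim
follows.

Put $x_*=\tanh u_*$ and
\[
 g(z)=(1-z^2)^{(N-k)/2}\,
 \frac{P_N^{(k)}\big(x_*(1-z^2)^{-1/2}\big)}{P_N^{(k)}(x_*)} .
\]
The polynomial $P_N^{(k)}$ has degree $N-k$ and the parity of $N-k$, so
$g\in\Pi_{N-k}$. Given $y\in\R$, define $u\in[0,u_*]$ by
$\tanh u=x_*/\sqrt{1+y^2}$. Then
$\tau_*^2\sech^2u=(1+\tau_*^2y^2)/(1+y^2)$, and \eqref{sonin} yields
\[
 |h_g(\iu y)|\le\frac{|g(\iu y)|(1+\tau_*^2y^2)^{k/2}}{(1+y^2)^{N/2}}
 =\frac{|Y(u)|}{Y(u_*)}\le1 .\qedhere
\]
\end{proof}

\begin{exam}
For $k=1$ and $N=3$, the construction gives $\tau_*^2=15/4$ and
$g(z)=1+3z^2/8$. With $x=y^2$, the last inequality becomes
\[
 \big(1-\tfrac38x\big)^2\big(1+\tfrac{15}4x\big)
 =1+3x-\tfrac{171}{64}x^2+\tfrac{135}{256}x^3\le(1+x)^3 .
\]
\end{exam}

\begin{theorem}\label{th:comp}
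Let $A$ and $\Sigma$ be SPD, and let $B$ and $C$ have full row rank. Consider the
PESS or the LPESS process with the norm \eqref{W} and any initial residual. For
$s>0$, $\tau\ge1$, $k\ge1$ and every integer $N\ge\tau(k+k^{1/3})$,
\begin{equation}\label{rescomp}
 R_N(s)\le R_k(\tau s)\le R_k(s).
\end{equation}
Consequently, for every tolerance,
\begin{equation}\label{itcomp}
 \IT(\tau s)\le\IT(s)\le
 \big\lceil\tau\big(\IT(\tau s)+\IT(\tau s)^{1/3}\big)\big\rceil .
\end{equation}
\end{theorem}

\begin{proof}
Lemmas \ref{lm:mult} and \ref{lm:leg} give \eqref{rescomp}. For \eqref{itcomp},
use its second inequality with $k=\IT(s)$ and its first with $k=\IT(\tau s)$.
\end{proof}

\begin{remark}
The conversions in Lemma \ref{lm:mult} multiply the unweighted residual by
$W^{-1}f(M)W$. Hence, for \textit{GMRES} in the Euclidean norm, each inequality
in \eqref{rescomp} holds with a factor $\kappa(W)$ on its larger side. For
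\textit{PESS} this factor is $\kappa(\Sigma)^{1/2}$.
\end{remark}

\begin{remark}
The proof for \textit{PESS} does not use the block structure. It applies to every
nonsingular real matrix with positive semidefinite symmetric part and every
\textit{SPD} shift.
\end{remark}

\section{Sharpness of the comparison}\label{s4}

The examples in this section and the next come from one construction. It uses the
fact that the optimal value of a linear least squares problem is continuous in
the data wherever the matrix has full column rank.

Let $Z\subset(0,\infty)\cup(\iu\R\setminus\{0\})$ be finite, closed under
conjugation, and not contained in $\R$. Let $\omega:Z\to(0,\infty)$ satisfy
$\omega(\bar\zeta)=\omega(\zeta)$, and define
\begin{equation}\label{E}
 \E_k(s)=\min_{q\in\Pi_{k-1}}\ \sum_{\zeta\in Z}
 \omega(\zeta)\frac{|q(\zeta)|^2}{|1+s\zeta|^{2k}} .
\end{equation}

\begin{lemma}\label{lm:real}
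Let $\delta>0$, and let finitely many pairs $(k,s)$ with $1\le k\le|Z|+1$ and
$s>0$ be given. There is an SPP \eqref{spp} such that, with $\Sigma=I$ and
$\mathbf r_0=\mathbf d$, both the PESS and the LPESS process satisfy
\[
 \Big|R_k(s)^2-\frac{\E_k(s)}{1+\E_k(s)}\Big|<\delta
\]
for all the given pairs.
\end{lemma}

\begin{proof}
Write $Z=\{\zeta_1,\dots,\zeta_r,\pm\iu y_1,\dots,\pm\iu y_p\}$ with
$\zeta_l,y_l>0$, and put $n=m=1+r+p$. For small $\eta>0$, let
\[
 S=\diag(\eta,\zeta_1,\dots,\zeta_r,0,\dots,0)\in\R^{m\times m},\quad
 C=\begin{bmatrix}0&\diag(y_1,\dots,y_p)\end{bmatrix},\quad
 K_\eta=\begin{bmatrix}S&-C^T\\C&0\end{bmatrix}.
\]
The matrix $K_\eta$ is normal, and its eigenvalues are the points of
$\{\eta\}\cup Z$, each simple. Let $\bb_\eta$ consist of the entry $1$, the $r$
entries $\eta\sqrt{\omega(\zeta_l)}/\zeta_l$, the $p$ entries
$\eta\sqrt{2\omega(\iu y_l)}/y_l$, and $p$ zeros, in this order.

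First consider the minimum \eqref{monic} for the matrix $K_\eta^{-1}$ and the
vector $\bb_\eta$. The admissible vectors are $f(K_\eta)\bb_\eta$, where
$(1+sz)^kf(z)\in\Pi_k$. Equivalently,
\[
 f(z)=1-\frac{z\,\psi(z)}{\eta(1+sz)^k}
\]
for a real polynomial $\psi$ of degree at most $k-1$. We have
\[
 \|f(K_\eta)\bb_\eta\|^2=\Big|1-\frac{\psi(\eta)}{(1+s\eta)^k}\Big|^2
 +\sum_{\zeta\in Z}\omega(\zeta)
 \Big|\frac\eta\zeta-\frac{\psi(\zeta)}{(1+s\zeta)^k}\Big|^2 .
\]
At $\eta=0$, the right side is a least squares problem for $\psi$. It has full
column rank because $k\le|Z|+1$. Minimizing first with $\psi(0)=c$ fixed, we find
that its value is
\[
 \min_{c\in\R}\big((1-c)^2+c^2\E_k(s)\big)=\frac{\E_k(s)}{1+\E_k(s)} .
\]
Also $\|\bb_\eta\|\to1$ as $\eta\to0$. Fix $\eta$ so that, for all the given
pairs, the squared relative residuals of this model are within $\delta/2$ of
their limits.

Now take $A=aI$, $B=(aS+I)^{1/2}$, the above $C$, and
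$\mathbf d=[0,\bb_\eta^T]^T$. These data satisfy the assumptions of \eqref{spp},
and $W\mathbf d=\mathbf d$ for both processes. As $a\to\infty$, the factors in
\eqref{ldu} satisfy $\mathfrak L,\mathfrak U\to I$ and $K\to K_\eta$. Thus
$M\to\diag(0,K_\eta^{-1})$ for both processes. The limiting problem
\eqref{monic} has full column rank, because $\bb_\eta$ has a nonzero component
along each of the $|Z|+1\ge k$ eigenvectors of $K_\eta$. A sufficiently large $a$
completes the proof.
\end{proof}

Let $N_*(k,\tau)$ be the least $N\ge k$ with $\Gamma(N,k,\tau)=1$.

\begin{theorem}\label{th:sharp}
Let $\tau>1$. Then the following hold.
\begin{enumerate}
\item[$(1)$] There is $c(\tau)>0$ such that, for all $k\ge1$,
\[
 \tau k+c(\tau)k^{1/3}\le N_*(k,\tau)\le\lceil\tau(k+k^{1/3})\rceil .
\]
\item[$(2)$] Fix $s>0$, $k\ge1$, the tolerance, and one of the two processes.
Among all SPPs, shifts and initial residuals with $\IT(\tau s)\le k$, the largest
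value of $\IT(s)$ is exactly $N_*(k,\tau)$. It is attained with $\Sigma=I$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)$ The upper bound is Lemma \ref{lm:leg}. Let $N=N_*(k,\tau)$, and let $g$
attain \eqref{Gamma}. The even part of $g$ takes the value $\Re g(\iu y)$ at
$\iu y$, so we may assume that $g$ is even. Then $h=h_g$ satisfies
\[
 h(z)=1-\delta_kz+O(z^2),\qquad\delta_k=N-\tau k .
\]
By the maximum principle, $|h|\le1$ on $\Re z\ge0$. Also $h$ is not constant,
since $h(-1/\tau)=0$. Julia's lemma \cite[Chapter 1]{Ah}, transferred to the
half-plane, states that $\delta_k>0$ and
\[
 \frac{|1-h(z)|^2}{1-|h(z)|^2}\le\frac{\delta_k|z|^2}{2\Re z}\qquad(\Re z>0).
\]
As $1-|h|^2\le2|1-h|$, this gives $|1-h(z)|\le\delta_k|z|^2/\Re z$.

Suppose that no $c(\tau)$ exists. Since each $\delta_k$ is positive, we then have
$\delta_k/k^{1/3}\to0$ along a sequence $k\to\infty$. Along it, the functions
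$H_k(z)=h(k^{-1/3}z)$ tend to $1$ on $\Re z>0$. For large $k$ they are analytic
on $|z|\le1$, and the evenness of $g$ gives
\[
 H_k(-z)=H_k(z)\exp\big(2N\artanh(k^{-1/3}z)-2k\artanh(\tau k^{-1/3}z)\big).
\]
The exponent tends to $-\frac23(\tau^3-\tau)z^3$ uniformly on $|z|\le1$. Hence
the $H_k$ are uniformly bounded on the unit disk. By Vitali's theorem, they tend
to $1$ throughout its interior. But the same identity gives
$H_k(-1/2)\to e^{-(\tau^3-\tau)/12}<1$, a contradiction.

$(2)$ Lemma \ref{lm:mult} shows that $\IT(\tau s)\le k$ implies
$\IT(s)\le N_*(k,\tau)$. For the converse, put $N=N_*(k,\tau)-1$. By $(1)$ we
have $N\ge k$, and so $\Gamma(N,k,\tau)>1$.

The closed sets $\{g\in\Pi_{N-k}:|h_g(\iu y)|\le1\}$, $y>0$, therefore have empty
intersection. Any $N$ of them have compact intersection. Hence there is a finite
set $T\subset(0,\infty)$ with $|T|\ge N$ and
$\min_g\max_{y\in T}|h_g(\iu y)|^2>1$. Each $|h_g(\iu y)|^2$ is convex in $g$.
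The minimax theorem gives weights $\mu_y\ge0$ with sum one such that
\[
 \gamma:=\min_{g\in\Pi_{N-k}}\sum_{y\in T}\mu_y|h_g(\iu y)|^2>1 .
\]
(This step is familiar from worst-case \textit{GMRES} for normal matrices
\cite{GG}.) Mixing in a small multiple of the uniform weights, we may assume that
all $\mu_y>0$.

Let $q_0(z)=\prod_{l=1}^{k-1}(1-z/l)$ and
$Z=\{1,\dots,k-1\}\cup\{\pm\iu y/s:y\in T\}$. Give the real points a weight
$\Omega>0$, and put
\[
 \omega(\pm\iu y/s)=\frac{\mu_y|1+\iu\tau y|^{2k}}{2|q_0(\iu y/s)|^2}.
\]
The choice $q=q_0$ in \eqref{E} gives $\E_k(\tau s)\le1$. The polynomials in
$\Pi_{N-1}$ that vanish at the real points are $q_0(z)g(sz)$ with
$g\in\Pi_{N-k}$. On them, the sum defining $\E_N(s)$ has minimum $\gamma$. Thus
$\E_N(s)\le\gamma$, and the minimizers stay bounded as $\Omega\to\infty$ because
$|T|\ge N$. Their limit points vanish at the real points, so
$\E_N(s)\to\gamma$.

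Fix $\Omega$ with $\E_N(s)>1$, and multiply $\omega$ by a constant so that
\[
 \E_k(\tau s)<\frac{\varepsilon^2}{1-\varepsilon^2}<\E_N(s).
\]
Lemma \ref{lm:real} gives an \textit{SPP} with $R_k(\tau s)<\varepsilon<R_N(s)$.
For it, $\IT(\tau s)\le k$ and $\IT(s)\ge N_*(k,\tau)$.
\end{proof}

\begin{remark}
In the variable $w=\tau^{-2}(1+\tau^2y^2)/(1+y^2)$, the function
$|h_g(\iu y)|^2$ is a polynomial of degree at most $N$ that is divisible by
$w^k$, that is, an incomplete polynomial. The equality $\Gamma=1$ asks for its
maximum on $[\tau^{-2},1]$ to be attained at $\tau^{-2}$. The first-order bound
$N_*\ge\tau k$ thus reflects the classical fact that such polynomials attain
their maximum modulus on $[0,1]$ within $[(k/N)^2,1]$; see \cite{Lo,KL,SV}.
\end{remark}

\section{Prescribed characteristic curves}\label{s5}

Theorem \ref{th:sharp} concerns two parameters. Three or more could obey further
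restrictions, for example a convexity inequality. To rule this out at leading
order, we need a single problem that is hard at each of several parameters. Its
spectrum is assembled from the sets in the following lemma.

\begin{lemma}\label{lm:nodes}
Let $0<s_1<\dots<s_J$ with $J\ge2$. There are $c_1,c_2>0$, depending only on
these numbers, with the following property. Let $n_1\ge\dots\ge n_J\ge1$ be
integers with
\[
 \Delta:=\min_{j<J}(s_{j+1}n_{j+1}-s_jn_j)>0,
\]
and put $n_{J+1}=0$ and $L=2n_1+1$. Then there are disjoint sets
$X_1,\dots,X_J\subset(0,\infty)$ with $|X_j|=n_j-n_{j+1}$ and union $X$ such
that, for $j<J$, the functions
\[
 h_j(x)=\frac{(1+s_{j+1}^2x)^{n_{j+1}}}{(1+s_j^2x)^{n_j}}
 \prod_{\xi\in X_j}\Big(1-\frac x\xi\Big)
\]
satisfy
\begin{align}
 |h_j(\xi)|&\ge L^{-c_2}&&(\xi\in X\setminus X_j),\label{na}\\
 |\xi h_j'(\xi)|&\ge L^{-c_2}\exp\big(c_1\Delta^{3/2}L^{-1/2}\big)
 &&(\xi\in X_j).\label{nb}
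\end{align}
\end{lemma}

\begin{proof}
All constants in this proof depend only on $s_1,\dots,s_J$. If $n_j=n_{j+1}$,
then $X_j$ is empty and $h_j\ge1$ on $(0,\infty)$. For any other $j<J$, abbreviate
\[
 a=n_j,\quad b=n_{j+1},\quad s=s_j,\quad t=s_{j+1},\quad
 \theta=\frac ba,\quad w(x)=\frac{s^2(1+t^2x)}{t^2(1+s^2x)},\quad w_0=w(0).
\]
Since $tb>sa$, we have $w_0<\theta^2<1$.

\smallskip
\noindent\emph{Step 1: the continuous problem.} We use the equilibrium
distribution of incomplete polynomials \cite[Section IV.5]{ST},
\[
 d\lambda(u)=\frac{a}{\pi u}\sqrt{\frac{u-\theta^2}{1-u}}\,du
 \qquad(\theta^2<u<1).
\]
Cauchy's formula gives, for $w\notin[\theta^2,1]\cup\{0\}$,
\begin{equation}\label{cauchy}
 \frac bw+\int\frac{d\lambda(u)}{w-u}=\frac aw\sqrt{\frac{w-\theta^2}{w-1}},
\end{equation}
where the root tends to $1$ at infinity. In particular, $\lambda$ has mass $a-b$.
The potential
\[
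 V(w)=b\log w+\int\log|w-u|\,d\lambda(u)
\]
is continuous on $(0,1]$. It is constant on $[\theta^2,1]$, because the boundary
values of \eqref{cauchy} are purely imaginary there. On $(0,\theta^2)$, formula
\eqref{cauchy} gives $V'(w)\ge a\sqrt{\theta^2-w}$. Moreover,
$\theta^2-w_0\ge(s/t)(\theta-s/t)\ge s\Delta/(t^2a)$. Hence
\begin{equation}\label{V}
 \begin{aligned}
 V(w)-V(w_0)&\ge0&&(w_0\le w\le1),\\
 V(w)-V(w_0)&\ge\tfrac23a(\theta^2-w_0)^{3/2}\ge c_1\Delta^{3/2}L^{-1/2}
 &&(\theta^2\le w\le1).
 \end{aligned}
\end{equation}

\smallskip
\noindent\emph{Step 2: the choice of the points.} The density of $\lambda$ is at
most $a/(\pi w_0\sqrt{1-u})$. Thus
\begin{equation}\label{mass}
 \lambda([u,u+\ell])\le L\sqrt\ell/w_0\qquad(u\in\R,\ \ell>0).
\end{equation}
Divide $[\theta^2,1]$ into $a-b$ consecutive cells of mass one. Each has length
at least $w_0^2L^{-2}$.

To treat all $j$ together, use the coordinate $v=x/(1+x)$. For each $j$, the map
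$v\mapsto w$ takes $[0,1]$ onto $[w_0,1]$, and its derivative lies between two
positive constants. For $j=J$, take as cells $n_J$ equal parts of $0\le v\le1$.
Altogether there are $n_1$ cells, each of $v$-length at least $c_3L^{-2}$.

Choose one point in each cell in turn, at $v$-distance at least $c_3L^{-3}/4$
from $0$, from $1$, and from all points already chosen. This is possible, since
at most $L$ points must be avoided and they exclude a length of at most
$c_3L^{-2}/2$. Let $X_j$ consist of the $x$-coordinates of the points chosen in
the cells of index $j$.

\smallskip
\noindent\emph{Step 3: the discretization error.} Return to a fixed $j$, and let
$u_1,\dots,u_{a-b}$ be the images of $X_j$ under $w$. We have
\[
 \frac{w(x)-w(\xi)}{w_0-w(\xi)}=\frac{1-x/\xi}{1+s^2x},
\]
and therefore
\begin{equation}\label{F}
 h_j(x)=\frac{F(w(x))}{F(w_0)},\qquad F(w)=w^b\prod_l(w-u_l).
\end{equation}
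The points $w(\xi)$, $\xi\in X\cup\{0\}$, have mutual distances at least
$\sigma=c_4L^{-3}$, where $0<c_4\le1$. Let $w$ be one of them, and put
$\varphi(u)=\log\max\{|w-u|,\sigma\}$. The total variation of $\varphi$ on
$[0,1]$ is at most $2\log(1/\sigma)$. Each cell has mass one and contains its
point $u_l$, so
\[
 \Big|\sum_l\varphi(u_l)-\int\varphi\,d\lambda\Big|\le2\log(1/\sigma).
\]
By \eqref{mass},
\[
 0\le\int\big(\varphi(u)-\log|w-u|\big)\,d\lambda(u)
 =\int_0^\sigma\lambda([w-r,w+r])\,\frac{dr}r=O(L\sqrt\sigma)=O(1).
\]
Omitting a term with $u_l=w$ changes the sum by $\log(1/\sigma)$. Hence
\[
 b\log w+\sum_{u_l\ne w}\log|w-u_l|=V(w)+O(\log L).
\]
The left side equals $\log|F'(w)|$ if $w$ is one of the $u_l$, and $\log|F(w)|$
otherwise. Finally, $x\,dw/dx=v(1-v)\,dw/dv\ge c_5L^{-3}$ at every chosen point.
Now \eqref{na} and \eqref{nb} follow from \eqref{V} and \eqref{F}.
\end{proof}

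\begin{theorem}\label{th:conv}
Let $0<s_1<\dots<s_J$ with $J\ge2$, and let $0<\delta<1/2$. There is a constant
$c_0=c_0(s_1,\dots,s_J,\delta)$ with the following property. Let
$k_1\ge\dots\ge k_J\ge3$ be odd integers such that
\begin{equation}\label{gap}
 s_{j+1}k_{j+1}-s_jk_j\ge c_0\,k_1^{1/3}(\log k_1)^{2/3}\qquad(1\le j<J).
\end{equation}
Then there is an SPP \eqref{spp} of order $(3k_1+1)/2$ such that, with $\Sigma=I$
and $\mathbf r_0=\mathbf d$, both the PESS and the LPESS process satisfy
\[
 R_{k_j-1}(s_j)>1-\delta\qquad\text{and}\qquad R_{k_j}(s_j)<\delta
 \qquad(1\le j\le J).
\]
In particular, $\IT(s_j)=k_j$ for all $j$ and every tolerance in
$[\delta,1-\delta]$.
\end{theorem}

\begin{proof}
Write $k_j=2n_j+1$ and $L=k_1$. If $c_0\ge2s_J$, then \eqref{gap} gives
$\Delta\ge(c_0/4)L^{1/3}(\log L)^{2/3}$. Take the sets of Lemma \ref{lm:nodes},
and define
\[
 G_j(x)=\prod_{l\ge j}\ \prod_{\xi\in X_l}\Big(1-\frac x\xi\Big)\in\Pi_{n_j},
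 \qquad f_j(x)=\frac{G_j(x)}{(1+s_j^2x)^{n_j}} .
\]
Put $D=c_1(c_0/4)^{3/2}-Jc_2$. We claim that every zero $\xi$ of $G_j$ satisfies
\begin{equation}\label{dom}
 |\xi f_j'(\xi)|\ge L^D\max_{1\le i\le J}|f_i(\xi)| .
\end{equation}
Let $\xi\in X_l$ with $l\ge j$. If $i\le l$, then $f_i(\xi)=0$. If $i>l$, then
$f_j=h_j\cdots h_{i-1}f_i$ and $h_l(\xi)=0$, so
\[
 \xi f_j'(\xi)=\xi h_l'(\xi)\,f_i(\xi)\prod_{j\le r<i,\ r\ne l}h_r(\xi).
\]
Thus \eqref{na} and \eqref{nb} prove \eqref{dom}.

Let $Z=\{\pm\iu\sqrt\xi:\xi\in X\}$, so that $|Z|+1=k_1$. For a small $\rho>0$,
put
\[
 \omega(\pm\iu\sqrt\xi)=\frac{\omega_\xi}2,\qquad
 \omega_\xi=\frac1{L^D\max_if_i(\xi)^2+\rho}.
\]
The polynomial $G_j(-z^2)$ belongs to $\Pi_{k_j-1}$. Inserting it in \eqref{E},
we get
\begin{equation}\label{easy}
 \E_{k_j}(s_j)\le\sum_{\xi\in X}\frac{\omega_\xi f_j(\xi)^2}{1+s_j^2\xi}
 \le L^{1-D}.
\end{equation}

Next, let $q\in\Pi_{k_j-2}$ attain $\E_{k_j-1}(s_j)$. Then
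$\Re q(\iu y)=G(y^2)$ for some $G\in\Pi_{n_j-1}$. Lagrange interpolation at the
$n_j$ zeros of $G_j$ gives
\[
 1=G(0)=-\sum_{G_j(\xi)=0}\frac{G(\xi)}{\xi G_j'(\xi)}
 =-\sum_{G_j(\xi)=0}\frac{G(\xi)}{(1+s_j^2\xi)^{n_j}}\cdot\frac1{\xi f_j'(\xi)} .
\]
By the Cauchy--Schwarz inequality,
\[
 1\le\E_{k_j-1}(s_j)\sum_{G_j(\xi)=0}\frac1{\omega_\xi\,(\xi f_j'(\xi))^2}.
\]
By \eqref{dom}, the last sum is at most $n_jL^{-D}+O(\rho)$ as $\rho\to0$. Since
$n_j<L$, a sufficiently small $\rho$ gives
\begin{equation}\label{hard}
 \E_{k_j-1}(s_j)\ge L^{D-1}\qquad(1\le j\le J).
\end{equation}

Choose $c_0$ so large that $3^{1-D}<\delta^2$. Then $L^{1-D}<\delta^2$, and
\eqref{easy}, \eqref{hard} and Lemma \ref{lm:real} give the required residuals.
The problem constructed in that lemma has $n=m=n_1+1$ and $p=n_1$, so its order
is $(3k_1+1)/2$.
\end{proof}

We can now answer the question of the introduction for large iteration counts.

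\begin{corollary}\label{cor:shape}
Fix the tolerance, one of the two processes, and $0<\alpha<\beta$. For
$\phi:[\alpha,\beta]\to(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[$(1)$] There are characteristic curves $\IT_1,\IT_2,\dots$ of SPPs
\eqref{spp} and numbers $L_\ell\to\infty$ such that $\IT_\ell/L_\ell\to\phi$
pointwise on $[\alpha,\beta]$.
\item[$(2)$] $\phi(s)$ is nonincreasing and $s\phi(s)$ is nondecreasing.
\end{enumerate}
If $(2)$ holds, one can take $\Sigma=I$ and obtain uniform convergence in $(1)$.
\end{corollary}

\begin{proof}
Assume $(1)$. Dividing \eqref{itcomp} by $L_\ell$ and passing to the limit gives
$\phi(\tau s)\le\phi(s)\le\tau\phi(\tau s)$, which is $(2)$.

Assume $(2)$. Then $\phi$ is continuous. Given $\eta>0$, choose
$\alpha=s_1<\dots<s_J=\beta$ with $\phi(s_j)-\phi(s_{j+1})\le\eta$. For $L>0$,
put
\[
 k_j=2\big\lceil L(\phi(s_j)+\eta)/2\big\rceil+1 .
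\]
These integers are odd, at least $3$, and nonincreasing. Moreover,
\[
 s_{j+1}k_{j+1}-s_jk_j\ge L\eta(s_{j+1}-s_j)-3s_j ,
\]
so \eqref{gap} holds for large $L$. Theorem \ref{th:conv}, with
$\delta<\min\{\varepsilon,1-\varepsilon\}$, gives a problem with $\IT(s_j)=k_j$.
Since $\IT$ is nonincreasing, $|\IT/L-\phi|\le2\eta+3/L$ on $[\alpha,\beta]$.
Now let $\eta\to0$, choosing $L\ge1/\eta$ sufficiently large for each $\eta$.
\end{proof}

For example, a limit shape may alternate between plateaus and stretches on which
it decays like $1/s$. An observed plateau therefore does not show that a larger
$s$ is useless.

\section{The \textit{LPESS} preconditioner versus the \textit{PESS}
preconditioner}\label{s6}

Up to a scalar factor, increasing $s$ shrinks all three blocks of the shift in
the same proportion. Relaxation removes one block instead. Both operations bring
the preconditioner closer to a multiple of $\A$, but only the first is always
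harmless.

\begin{theorem}\label{th:relax}
Let $\alpha_1\ge0$ and $\alpha_2,\alpha_3>0$ be not all equal, and put
$\Sigma'=\diag(\alpha_1I,\alpha_2I,\alpha_3I)$. For all $s>0$, $N\ge1$ and
$\delta>0$, there is a matrix $\A$ as in \eqref{spp} with the following
properties.
\begin{enumerate}
\item[$(1)$] For every $t>0$ and every initial residual, the process
preconditioned by $I+t\A$ finds the exact solution in at most five steps.
\item[$(2)$] For some initial residual, the process preconditioned by
$\Sigma'+s\A$ has relative residual larger than $1-\delta$ after $N$ steps. This
holds both for the norm \eqref{W} of that process and for Euclidean GMRES.
\end{enumerate}
The choice $(\alpha_1,\alpha_2,\alpha_3)=(0,1,1)$ compares PESS with its own
relaxation LPESS.
\end{theorem}

\begin{proof}
For $x$ near $1$, define positive numbers $b,a,e$ by
\[
 b^2=5-x-\frac3x,\qquad a=\frac{6-4x}{b^2},\qquad e^2=a(4-a)-\frac3x .
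\]
At $x=1$ they equal $1,2,1$. The matrix
\[
 \A_x=\begin{bmatrix}a&e&0&0\\e&4-a&b&0\\0&-b&0&-\sqrt x\\0&0&\sqrt x&0\end{bmatrix}
\]
has the form \eqref{spp} with $(n,m,p)=(2,1,1)$, since its leading block has
trace $4$ and determinant $3/x$. The recurrence for tridiagonal determinants
gives
\begin{align*}
 \det(\mu\Sigma'-\A_x)
 &=(\alpha_2\alpha_3\mu^2+x)\Big(\alpha_1^2\mu^2-4\alpha_1\mu+\frac3x\Big)
   +\alpha_3b^2\mu(\alpha_1\mu-a)\\
 &=\alpha_1^2\alpha_2\alpha_3\mu^4-4\alpha_1\alpha_2\alpha_3\mu^3
   +\Big(5\alpha_1\alpha_3+\alpha_1(\alpha_1-\alpha_3)x
   +\frac{3\alpha_3(\alpha_2-\alpha_1)}x\Big)\mu^2\\
 &\qquad-\big(6\alpha_3+4(\alpha_1-\alpha_3)x\big)\mu+3 .
\end{align*}
Setting all $\alpha_i=1$ shows that every $\A_x$ has the same characteristic
polynomial
\[
 \chi(\mu)=\mu^4-4\mu^3+5\mu^2-6\mu+3 .
\]
Since $\chi(0)>0>\chi(1)$, it has a zero $\mu_0\in(0,1)$.

For the given $\alpha_i$, distinct values of $x$ give distinct polynomials. This
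is seen from the coefficient of $\mu$ if $\alpha_1\ne\alpha_3$, and from that of
$\mu^2$ otherwise. All these polynomials have degree at most four and constant
term $3$, so together they have infinitely many zeros. Each zero $\mu$ gives the
eigenvalue $(s+1/\mu)^{-1}$ of $\A_x(\Sigma'+s\A_x)^{-1}$. Hence there is a
finite direct sum $\widehat\A$ of matrices $\A_x$ whose preconditioned matrix $H$
has at least $N$ distinct eigenvalues. As $H$ is nonsingular, there is a real
vector $\mathbf v$ for which $H\mathbf v,\dots,H^N\mathbf v$ are linearly
independent.

For $\eta>0$, put
\[
 \A=\widehat\A\oplus
 \begin{bmatrix}\mu_0+\eta&\sqrt{\mu_0\eta}\\-\sqrt{\mu_0\eta}&0\end{bmatrix},
\]
and assign the last two unknowns to the first and second blocks, respectively.
After the unknowns are grouped by block, $\A$ satisfies the assumptions of
\eqref{spp}. The last summand has eigenvalues $\mu_0$ and $\eta$, so
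$\chi(\A)(\A-\eta I)=0$. The nonsingular matrix $\A(I+t\A)^{-1}$ therefore has a
minimal polynomial of degree at most five. This proves $(1)$.

For $(2)$, take $\mathbf r_0=[\rho\mathbf v^T,0,1]^T$ with $\rho>0$. At $\eta=0$,
the preconditioner $\Sigma'+s\A$ is still nonsingular, and the last row of $\A$
vanishes. Every admissible residual then has last entry $1$. In either norm, the
last coordinate is orthogonal to the others at $\eta=0$. So the relative residual
exceeds $1-\delta$ if $\rho$ is small. By the choice of $\mathbf v$, the least
squares problem of step $N$ has full column rank at $\eta=0$. The inequality
therefore persists for small $\eta>0$.
\end{proof}

\section{Consequences for parameter selection}\label{s7}

The unrelaxed shift-splitting preconditioners in \cite[Table 1]{AK} are the case
$s=1/2$ of \textit{PESS}. By Theorem \ref{th:comp}, \textit{PESS} with the same
$\Sigma$ and any $s\ge1/2$ never needs more steps in the norm \eqref{W}. Nor can
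one save steps by cycling through smaller parameters.

\begin{corollary}
Apply flexible GMRES \cite{Sa} in the norm \eqref{W} with the preconditioners
$\PP(t_1),\dots,\PP(t_k)$, where $0<t_j\le t$. Its relative residual after $k$
steps is at least $R_k(t)$.
\end{corollary}

\begin{proof}
Work in the coordinates of Lemma \ref{lm:M}. By induction, the $j$th Arnoldi
vector has the form $\psi_j(M)\prod_{l<j}(t_lI+M)^{-1}\bb$ with $\deg\psi_j<j$.
Step $j$ multiplies it by $(t_jI+M)^{-1}$. The final residual is therefore
$q(M)\prod_{l\le k}(t_lI+M)^{-1}\bb$ with $q$ monic of degree $k$. Apply Lemma
\ref{lm:vN} to $f(\nu)=\prod_l(t_l+\nu)/(t+\nu)$ and use \eqref{monic}.
\end{proof}

In exact arithmetic, the choice of $s$ is thus a question of cost. Inner solves
can dominate the cost of shift-splitting \cite{VV}. Suppose that one step costs
$\gamma(s)$. If $\gamma$ is constant, the largest available $s$ is best. If
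$\gamma(s)/s$ is nondecreasing, then \eqref{itcomp} gives, for $s\le t$ and
$k=\IT(t)$,
\[
 \gamma(s)\,\IT(s)\le\big(1+k^{-2/3}+k^{-1}\big)\,\gamma(t)\,\IT(t).
\]
In this second cost model, increasing the parameter saves at most a factor of
three in total work, and almost nothing when $k$ is large.

\section{Conclusion}\label{s8}

For full \textit{PESS} and \textit{LPESS} \textit{PGMRES} in the norm \eqref{W},
we have shown that: $(i)$ the iteration count is nonincreasing in $s$; $(ii)$ it
falls at most in proportion to $1/s$, up to a correction of sharp order
$k^{1/3}$; $(iii)$ these two laws describe all positive limit shapes on compact
intervals; and $(iv)$ unequal rescaling of the shifts, including relaxation, can
increase the count from at most five to an arbitrarily large number.

The results assume exact arithmetic and exact application of the preconditioner.
The extremal problems are built by limiting arguments and may be very
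ill-conditioned, so they describe what is possible and not what is typical. We
have not determined the best constant in front of $k^{1/3}$, nor whether the
logarithm in \eqref{gap} is needed.

\end{document}
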